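\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\PP}{\mathbb P}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title[Sharp lower bounds for saddle point iterations]{Sharp Lower Bounds for Saddle Point Iterations Based on a Symmetrized Schur Complement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symmetric saddle point systems are considered in the setting of Chen and Wu. The solver for the $(1,1)$ block $A$ and the solver for the Schur complement of the symmetrized smoother do not overcorrect, and their contraction rates are at most $\delta\in(0,1)$ and $\gamma\in[0,1)$. For every $\nu\ge1$, the best worst-case convergence factor is determined among linear span methods that use $\nu$ products with $A$ and one Schur solve in each step. It is given by a finite-dimensional minimization problem and is attained by a three-term recurrence. One product per step never reaches the factor of conjugate gradients with exact inner solves. Two products reach it if and only if $(1+\delta)(1-\gamma)\le1$, and three always do.
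\end{abstract}
\maketitle

\section{Introduction}
Mixed finite element methods and equality constrained minimization lead to linear systems of the form
\begin{equation}\label{sys}
\begin{pmatrix}A&B^\intercal\\ B&-C\end{pmatrix}
\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix};
\end{equation}
see \cite{BGL}. Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$ has rank $m$, and $C$ is symmetric positive semi-definite. Many solvers for \eqref{sys} combine an SPD approximation $R_A$ of $A^{-1}$ with an SPD approximate inverse $R_S$ of a Schur complement. We shall study how fast such a combination can converge.

A basic example is the method of Bank, Welfert, and Yserentant (BWY) \cite{BWY}:
\begin{align*}
u^{k+1/2}&=u^k+R_A(f-Au^k-B^\intercal p^k),\\
p^{k+1}&=p^k-R_S(g-Bu^{k+1/2}+Cp^k),\\
u^{k+1}&=u^k+R_A(f-Au^k-B^\intercal p^{k+1}).
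\end{align*}
In \cite{BWY,TS}, $R_S^{-1}$ is compared with $S=BR_AB^\intercal+C$. Chen and Wu \cite{CW} proposed to compare it with
$$
\bar S=B\bar R_AB^\intercal+C,\qquad \bar R_A=2R_A-R_AAR_A .
$$
Written with non-strict inequalities, their assumptions are
\begin{equation}\label{CWass}
(1-\delta)R_A^{-1}\le A\le R_A^{-1},\qquad (1-\gamma)R_S^{-1}\le\bar S\le R_S^{-1}.
\end{equation}
Throughout, $0<\delta<1$ and $0\le\gamma<1$. In the norm $\|(u,p)\|_{\mathcal D}^2=\|u\|_{R_A^{-1}}^2+\|p\|_{R_S^{-1}}^2$, they proved linear convergence of the BWY method for $\delta<(\sqrt5-1)/2$. For two inexact Uzawa methods, which spend a second product with $A$ in each step, they require $\delta<\sqrt2/2$. They conclude that one inner iteration usually suffices in practice.

This suggests a quantitative question. With exact inner solves one would apply conjugate gradients to $S_A=BA^{-1}B^\intercal+C$. Under \eqref{CWass} the spectrum of $R_SS_A$ lies in $[1-\gamma,(1-\delta^2)^{-1}]$, and the classical convergence factor is
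$$
\theta_\infty=\theta(K_\infty),\qquad K_\infty=\frac1{(1-\gamma)(1-\delta^2)},\qquad \theta(K):=\frac{\sqrt K-1}{\sqrt K+1}.
$$
How many inner iterations are needed to reach this factor, and what is the best factor when fewer are allowed?

To make the question precise, fix an integer $\nu\ge1$ and start from the zero vector. Let $V_0=\operatorname{span}\{R_Af\}$, $Q_0=\{0\}$, and
\begin{equation}\label{spaces}
\begin{aligned}
W_k&=V_k+(R_AA)V_k+\dots+(R_AA)^\nu V_k,\\
Q_{k+1}&=Q_k+R_S\bigl(\operatorname{span}\{g\}+BW_k+CQ_k\bigr),\\
V_{k+1}&=W_k+R_AB^\intercal Q_{k+1}.
\end{aligned}
\end{equation}
A method has \emph{depth $\nu$} if its $k$th approximation lies in $V_k\times Q_k$. It may store all earlier vectors, act on several vectors at once, and choose its coefficients with full knowledge of the system. The BWY method has depth one, and so does GMRes with BWY as preconditioner. The two Uzawa methods of \cite{CW} have depth two. The allowance $\nu$ applies to every step; we make no claim about methods that respect it only on average. Define
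\begin{equation}\label{Edef}
\mathcal E_\nu(k)=\sup\ \min_{(v,q)\in V_k\times Q_k}\frac{\|(u-v,p-q)\|_{\mathcal D}}{\|(u,p)\|_{\mathcal D}},
\end{equation}
where the supremum is over all sizes, all matrices satisfying \eqref{CWass}, and all $(f,g)\ne0$.

We shall prove that
\begin{equation}\label{main}
c_1\theta_\nu^k\le\mathcal E_\nu(k)\le c_2\theta_\nu^k\quad(k\ge1),\qquad \theta_\nu=\theta(K_\nu),
\end{equation}
with positive constants depending only on $\delta,\gamma,\nu$. The number $K_\nu$ is the minimum of an explicit function of $\nu+\lfloor\nu/2\rfloor$ real variables. The upper bound is attained by a Chebyshev iteration whose coefficients depend only on $\delta,\gamma,\nu$. With $\sigma=(1+\delta)(1-\gamma)$, we then obtain
\begin{equation}\label{three}
\begin{cases}
K_\infty<K_1\le(1+\sigma^2)K_\infty,\\
K_2=K_\infty\quad\text{if and only if }\sigma\le1,\\
K_\nu=K_\infty\quad\text{for all }\nu\ge3.
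\end{cases}
\end{equation}
The gaps are largest when the Schur solver is accurate. Up to absolute constant factors,
\begin{equation}\label{orders}
\theta_1\asymp\gamma+\delta,\qquad\theta_2\asymp\gamma+\delta^{3/2},\qquad\theta_3\asymp\gamma+\delta^2 .
\end{equation}
Moreover, no method of depth one can reduce the factor proved for BWY in \cite{CW} by more than a factor $6.5$.

Upper bounds for iterations of this type have been refined considerably. Zulehner \cite{Z} treated inexact Uzawa and symmetric preconditioners in one framework. Notay gave eigenvalue bounds for the standard block preconditioners \cite{N14} and norm estimates for a wide family of stationary iterations \cite{N19}. These results concern given schemes. Lower bounds over all span methods are known in optimization. Salim, Condat, Kovalev, and Richt\'arik \cite{SCKR} showed that $\Omega(\sqrt{\kappa(A)\kappa(BB^\intercal)}\log(1/\epsilon))$ products with $B$ are needed for accuracy $\epsilon$, and they attained this order; see also \cite{LG,CWei}. Such results determine the number of steps up to a constant factor. They therefore do not separate depths one, two, and three, nor do they separate $S$ from $\bar S$, since $S\le\bar S\le2S$.

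Our upper bound rests on the symmetrization idea of Bramble and Pasciak \cite{BP}. Versions of their method with additional scalar parameters are studied in \cite{SW,Kr,GLR}; we use two different polynomials in $R_AA$. The main work is the lower bound, in which the optimality conditions for these polynomials are turned into a system that is hard for every method of depth $\nu$. The interpolation used for this purpose was suggested by the Boolean convolution of measures \cite{SpW}. The last step, which places the data at Chebyshev points, is classical for SPD systems \cite{Gr}.

We now fix the notation. The proof of \eqref{main} applies to other polynomial smoothers as well, so we work in that generality. Put
$$
\alpha=1-\delta,\qquad\beta=1-\gamma,\qquad J=[\alpha,1].
$$
Let $\PP_i$ be the real polynomials of degree at most $i$, with $\PP_{-1}=\{0\}$, and let $T_i$ be the Chebyshev polynomials. Fix a nonconstant polynomial $w$, positive on $J$, such that $x(a):=aw(a)$ takes the value $1$ somewhere on $J$. We replace \eqref{CWass}, also in \eqref{Edef}, by
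\begin{equation}\label{ass}
\alpha R_A^{-1}\le A\le R_A^{-1},\qquad
\beta R_S^{-1}\le B\,w(R_AA)R_AB^\intercal+C\le R_S^{-1},
\end{equation}
and set $K_\infty=\max_Jx/(\beta\min_Jx)>1$. The choice $w(a)=2-a$ gives \eqref{CWass}. The substitution $(u,p)\mapsto(R_A^{-1/2}u,R_S^{-1/2}p)$ respects \eqref{spaces} and \eqref{ass}, and turns $\|\cdot\|_{\mathcal D}$ into the Euclidean norm $\|\cdot\|$. In proofs we may thus take $R_A=I$ and $R_S=I$.

Section 2 introduces the iteration and proves its convergence. Section 3 constructs the matching examples and proves \eqref{main}. Section 4 derives \eqref{three} and \eqref{orders}.

\section{Convergence analysis of an iteration with two polynomials}
In this section we bound $\mathcal E_\nu(k)$ from above by means of a family of $2\times2$ matrices.

\subsection{Admissible polynomials}
Let $\varphi\in\PP_\nu$ and $\psi\in\PP_{\nu-1}$, and write
$$
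h(a)=a\varphi(a)-1,\qquad y(a)=a\psi(a).
$$
Choosing $\varphi$ and $\psi$ is the same as choosing $h\in\PP_{\nu+1}$ with $h(0)=-1$ and $y\in\PP_\nu$ with $y(0)=0$. Suppose that $h\ge0$ and $\psi>0$ on $J$, and define on $J$
$$
\mathcal N=\begin{pmatrix}a&\sqrt h\\ \sqrt h&\varphi\end{pmatrix},\qquad
D_\pm=\begin{pmatrix}1/\psi&0\\0&w/\beta_\pm\end{pmatrix},\qquad \beta_+=1,\quad\beta_-=\beta .
$$
The matrix $\mathcal N$ is SPD, since its determinant is $1$. We call $(\varphi,\psi,t_-,t_+)$ \emph{admissible} if $t_\pm>0$ and
\begin{equation}\label{adm}
t_-D_-\le\mathcal N\le t_+D_+\qquad\text{on }J .
\end{equation}
Define
$$
K_\nu=\inf\{t_+/t_-:(\varphi,\psi,t_-,t_+)\text{ is admissible}\},\qquad\theta_\nu=\theta(K_\nu).
$$

\begin{lemma}\label{lem:scalar}
Condition \eqref{adm} holds if and only if, on $J$,
\begin{gather}
t_-\le y\le t_+,\qquad 1/t_+\le x\le\beta/t_-,\label{s0}\\
h\le(t_+x-1)(1-y/t_+),\label{sp}\\
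h\le(1-t_-x/\beta)(y/t_--1).\label{sm}
\end{gather}
In particular, admissibility implies $t_+\ge1$ and $t_-\le\beta$, and we have $K_\nu\ge K_\infty$.
\end{lemma}
\begin{proof}
Expanding the determinants gives
\begin{align*}
y\det(t_+D_+-\mathcal N)&=(t_+-y)(t_+x-1)-t_+h,\\
y\det(\mathcal N-t_-D_-)&=(y-t_-)(1-t_-x/\beta)-t_-h .
\end{align*}
Assume \eqref{adm}. Then \eqref{sp} and \eqref{sm} follow, and the $(1,1)$ entries give $t_-\le y\le t_+$. The $(2,2)$ entry gives $1/a\le\varphi\le t_+w$. The quadratic form of $\mathcal N$ equals $1/a$ at $(-\sqrt h/a,1)$, so $t_-w/\beta\le1/a$. This proves \eqref{s0}.

Conversely, \eqref{s0}--\eqref{sm} make both determinants and both $(1,1)$ entries nonnegative. The $(2,2)$ entries, multiplied by $a$, are $t_+x-1-h$ and $1+h-t_-x/\beta$, and these are nonnegative too. The last assertions follow from the bounds on $x$ in \eqref{s0}.
\end{proof}

\subsection{Convergence of the accelerated iteration}
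Fix an admissible quadruple. Given $\bs x^k=(u^k,p^k)$, compute
\begin{equation}\label{method}
\begin{aligned}
r^k&=R_A(f-Au^k-B^\intercal p^k),\\
u^{k+1/2}&=u^k+\varphi(R_AA)r^k,\\
\bs d^k&=\bigl(\psi(R_AA)r^k,\ -R_S(g-Bu^{k+1/2}+Cp^k)\bigr),\\
\bs x^{k+1}&=\bs x^{k-1}+\omega_{k+1}\Bigl(\bs x^k-\bs x^{k-1}+\frac2{t_++t_-}\bs d^k\Bigr).
\end{aligned}
\end{equation}
The last line is Chebyshev acceleration \cite{GV}. We take $\bs x^{-1}=\bs x^0=0$, $\omega_1=1$, and $\omega_{k+1}=2\xi T_k(\xi)/T_{k+1}(\xi)$ for $k\ge1$, where $\xi=(t_++t_-)/(t_+-t_-)$.

By induction, $u^k$, $R_AAu^k$, and $r^k$ lie in $V_k$, while $u^{k+1/2}\in W_k$ and $p^k\in Q_k$. Hence the approximations $(u^{k-1/2},p^k)$ form a method of depth $\nu$. If $Au^k$ is updated along with $u^k$, a step needs $\nu$ products with $A$, $\nu+1$ with $R_A$, and one with each of $B$, $B^\intercal$, $C$, $R_S$. For $\nu=1$, these are no more products than in a BWY step.

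Take $R_A=I$, $R_S=I$, and let $\bs x=(u,p)$. Then $\bs d^k=\mathcal M(\bs x-\bs x^k)$, where
$$
\mathcal M=\begin{pmatrix}y(A)&\psi(A)B^\intercal\\ Bh(A)&C+B\varphi(A)B^\intercal\end{pmatrix}.
$$

\begin{lemma}\label{lem:sym}
Assume \eqref{ass}, and let $\mathcal W=\diag(\sqrt{h/\psi}\,(A),I)$. Then $\mathcal W\mathcal M=\mathcal T\mathcal W$ for a symmetric matrix $\mathcal T$ with $t_-I\le\mathcal T\le t_+I$.
\end{lemma}
\begin{proof}
The identity holds with
$$
\mathcal T=\begin{pmatrix}y(A)&\sqrt{h\psi}\,(A)B^\intercal\\ B\sqrt{h\psi}\,(A)&C+B\varphi(A)B^\intercal\end{pmatrix}.
$$
Let $\bs z=(v,q)$. Take components in an orthonormal eigenbasis of $A$, with eigenvalues $a_i\in J$, and put $z_i=(\sqrt{\psi(a_i)}\,v_i,(B^\intercal q)_i)$. Then
$$
(\mathcal T\bs z,\bs z)=\sum_i(\mathcal N(a_i)z_i,z_i)+(Cq,q).
$$
Write $S_w=Bw(A)B^\intercal+C$. By \eqref{adm} and $t_-/\beta\le1\le t_+$,
$$
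t_-\|v\|^2+\frac{t_-}\beta(S_wq,q)\le(\mathcal T\bs z,\bs z)\le t_+\|v\|^2+t_+(S_wq,q).
$$
It remains to use $\beta I\le S_w\le I$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{ass}, and let $(\varphi,\psi,t_-,t_+)$ be admissible. Then the iteration \eqref{method} satisfies
$$
\|(u-u^{k-1/2},p-p^k)\|_{\mathcal D}\le c\,\theta(t_+/t_-)^k\,\|(u,p)\|_{\mathcal D},\qquad k\ge1,
$$
where $c$ depends only on $J$, $w$, and the quadruple.
\end{theorem}
\begin{proof}
Let $\theta=\theta(t_+/t_-)>0$. We have $\bs x-\bs x^k=P_k(\mathcal M)\bs x$, where
$$
P_k(t)=T_k\Bigl(\frac{t_++t_--2t}{t_+-t_-}\Bigr)\Big/T_k(\xi),\qquad |P_k|\le2\theta^k\text{ on }[t_-,t_+].
$$
Lemma \ref{lem:sym} gives $\|\mathcal W(\bs x-\bs x^k)\|\le2\theta^k\|\mathcal W\|\|\bs x\|$. This controls $p-p^k$ and $h(A)(u-u^k)$. Although $\mathcal W$ may be singular, that is sufficient, because
$$
u-u^{k+1/2}=-h(A)(u-u^k)-\varphi(A)B^\intercal(p-p^k)
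$$
and $\|B\|^2\le1/\min_Jw$.
\end{proof}

\section{A lower bound for all methods of a given depth}
In this section we construct systems for which every matrix $B\phi(A)B^\intercal$ is diagonal. Its entries will be integrals $\int\phi\,d\mu_s$ against measures depending on a parameter $s$. We shall arrange that each step of a method raises the degree in $s$ by at most one, while the exact solution has a pole at $s=0$.

All measures below have finite support in $J$. We write $\mu(\phi)=\int\phi\,d\mu$, and $\mu\{a\}$ for the mass at $a$. The unit mass at $a$ is denoted by $[a]$.

\subsection{Optimality conditions}
Let $d=\lfloor\nu/2\rfloor$ and
$$
h_0(a)=\begin{cases}a/\alpha-1,&\nu\text{ even},\\ (a/\alpha-1)(1-a),&\nu\text{ odd}.\end{cases}
$$
Then $h_0(0)=-1$ and $\deg h_0+2d=\nu+1$. We shall minimize $t_+/t_-$ over the subfamily
\begin{equation}\label{sub}
h=h_0\pi^2,\quad\pi\in\PP_d,\quad\pi(0)=1,\qquad\psi\in\PP_{\nu-1},\quad\psi>0\text{ on }J .
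\end{equation}

\begin{lemma}\label{lem:opt}
There are an admissible quadruple of the form \eqref{sub}, nonnegative measures $M_\pm,N_\pm$, and a signed measure $Z$ with the following properties, where $n_\pm=N_\pm(1/a)$:
\begin{gather}
N_+=N_-\text{ on }\PP_{\nu-1},\qquad Z=0\text{ on }\PP_{d-1},\label{o1}\\
|Z\{a\}|\le\sqrt{h_0(a)}\Bigl(\sqrt{M_+\{a\}N_+\{a\}}+\sqrt{M_-\{a\}N_-\{a\}}\Bigr)\quad(a\in J),\label{o2}\\
M_\pm(1/a)=t_\pm-t_\pm^2n_\pm,\qquad Z(1/a)=t_+n_+-t_-n_-,\label{o3}\\
M_+(w)=M_-(w)/\beta>0.\label{o4}
\end{gather}
\end{lemma}
\begin{proof}
The sign of the off-diagonal entry of $\mathcal N$ does not affect \eqref{adm}. We therefore replace $\sqrt h$ by $\chi=\sqrt{h_0}\,\pi$, which is linear in $\pi$. For given $(\pi,\psi)$, the best constants in \eqref{adm} are $t_+=\max\mathcal R_+$ and $t_-=\min\mathcal R_-$, where
$$
\mathcal R_\pm(a,z)=\frac{(\mathcal N(a)z,z)}{(D_\pm(a)z,z)},\qquad a\in J,\quad z\in\mathbb R^2,\quad\|z\|=1 .
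$$
If $t_+/t_-\le K$, then Lemma \ref{lem:scalar} gives $1/K\le y\le K$ and $h_0\pi^2\le Kx$ on $J$. So the sublevel sets of the continuous function $t_+/t_-$ on \eqref{sub} are compact, and a minimizer exists. We fix one.

The function $\log(t_+/t_-)$ is the maximum, over a compact set, of
$$
\log\mathcal R_+(a^+,z^+)-\log\mathcal R_-(a^-,z^-).
$$
The gradients of these functions with respect to $(\pi,\psi)$ are jointly continuous. At the minimizer, zero lies in the convex hull of the gradients of the functions attaining the maximum. Otherwise a separating direction would decrease the maximum; this is the usual argument of \cite{John}. Choose a finite convex combination equal to zero, with weights $\lambda_i>0$ and points $(a_i^\pm,z_i^\pm)$. Rescale the vectors, and name their entries, so that
$$
z_i^\pm=\bigl(\psi(a_i^\pm)\eta_i^\pm,\ b_i^\pm\bigr),\qquad (D_\pm(a_i^\pm)z_i^\pm,z_i^\pm)=\lambda_i .
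$$
Define
$$
M_\pm=\sum_i(b_i^\pm)^2[a_i^\pm],\quad N_\pm=\sum_i(\eta_i^\pm)^2[a_i^\pm],\quad
Z_\pm=\sum_i\sqrt{h_0(a_i^\pm)}\,b_i^\pm\eta_i^\pm[a_i^\pm],
$$
and $Z=Z_+-Z_-$. The Cauchy--Schwarz inequality gives \eqref{o2}.

Each $z_i^\pm$ is extremal for a Rayleigh quotient, so $\mathcal Nz=t_\pm D_\pm z$. Omitting indices, this reads
\begin{equation}\label{eig}
y\eta+\chi b=t_\pm\eta,\qquad\chi\psi\eta+\varphi b=t_\pm wb/\beta_\pm .
\end{equation}
Consider a variation $(\dot\pi,\dot\psi)$ with $\dot\pi(0)=0$. From $a\varphi=1+\chi^2$ we get $\dot\varphi=2\chi\dot\chi/a$. By the first equation in \eqref{eig}, the derivative of $\lambda_i\log\mathcal R_\pm$ at fixed $(a,z)$ is
$$
\frac{2\dot\chi\psi\eta b+\dot\varphi b^2}{t_\pm}+\dot\psi\eta^2
=2\,\frac{\dot\pi}a\sqrt{h_0}\,b\eta+\dot\psi\eta^2 .
$$
Summing, we find $2Z(\dot\pi/a)+N_+(\dot\psi)-N_-(\dot\psi)=0$. Since $\dot\pi/a\in\PP_{d-1}$ and $\dot\psi\in\PP_{\nu-1}$ are arbitrary, \eqref{o1} follows.

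Next, completing the square and using \eqref{eig} gives
$$
t_\pm\lambda_i=(\mathcal Nz,z)=\frac{(y\eta+\chi b)^2+b^2}a=\frac{t_\pm^2\eta^2+b^2}a .
$$
The sum over $i$ is the first identity in \eqref{o3}. Multiplying the first equation in \eqref{eig} by $\eta/a$ and summing gives
$$
t_\pm n_\pm=N_\pm(\psi)+Z_\pm\bigl((\pi-1)/a\bigr)+Z_\pm(1/a).
$$
We subtract these two equations and use \eqref{o1} to obtain the second identity in \eqref{o3}.

Finally, $N_\pm(\psi)+M_\pm(w)/\beta_\pm=\sum_i\lambda_i=1$. With \eqref{o1}, this proves the equality in \eqref{o4}. Suppose the common value is zero. Then all $b_i^\pm$ vanish and no $\eta_i^\pm$ does. By \eqref{eig}, $y(a_i^\pm)=t_\pm$, and every $a_i^\pm$ is a zero of $h_0\pi$. Since $t_+>t_-$, the measures $N_+$ and $N_-$ have disjoint supports. Their difference is nonzero and annihilates $\PP_{\nu-1}$, so it has at least $\nu+1$ atoms. But $\deg(h_0\pi)\le\nu+1-d$. Hence $\nu=1$, the atoms are $\alpha$ and $1$, and
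$$
y=t_+a=t_-a/\alpha,\qquad h=(a/\alpha-1)(1-a).
$$
For $\alpha<a<1$, the inequalities \eqref{sp} and \eqref{sm} now reduce to $1\le t_-w(a)\le\beta$. Thus $w$ is constant, a contradiction.
\end{proof}

\subsection{Interpolation of the measures}
We now join $M_-$ to $M_+$ by a path of nonnegative measures whose moments have low degree in the parameter.

\begin{lemma}\label{lem:path}
Assume $\deg w\le\nu$, and let $t_\pm$ be as in Lemma \ref{lem:opt}. There are nonnegative measures $\mu_s$, $s\in[t_-,t_+]$, such that:
\begin{enumerate}
\item[(a)] $\beta\le\mu_s(w)\le1$;
\item[(b)] if $i\ge1$ and $\phi\in\PP_{i\nu}$, then $\mu_s(\phi)$ is a polynomial in $s$ of degree at most $i$;
\item[(c)] $\mu_s(1/a)=sL_1(s)/L_2(s)$, where $L_1,L_2\in\PP_1$ are positive on $[t_-,t_+]$ and $L_2(0)\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $s=Xt_-+Yt_+$ with $X,Y\ge0$ and $X+Y=1$. We shall construct measures $M_s$ and set $\mu_s=M_s/M_+(w)$.

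By \eqref{o1}, $N_+$ and $N_-$ have the same total mass. If it is zero, take $M_s=XM_-+YM_+$. Then (a) follows from \eqref{o4}, (b) is clear, and \eqref{o3} gives $M_s(1/a)=s$. From now on, assume $N_\pm\ne0$.

Denote the Cauchy transform of a measure by $\hat\mu(\zeta)=\int(\zeta-a)^{-1}d\mu(a)$. Put $N=XN_++YN_-$; note that the weights are interchanged here. Define the rational function
\begin{equation}\label{F}
F_s=X\hat M_-+Y\hat M_++XY\Psi,\qquad\Psi=-\frac{\hat Z^2}{h_0\hat N}.
\end{equation}

\emph{Expansion at infinity.} By \eqref{o1}, $\hat Z=O(\zeta^{-d-1})$ and $G:=1-\hat N_-/\hat N_+=O(\zeta^{-\nu})$. Since $\hat N=\hat N_+(1-YG)$ and $\deg h_0+2d=\nu+1$,
\begin{equation}\label{expand}
\Psi=-\frac{\hat Z^2}{h_0\hat N_+}\sum_{l\ge0}Y^lG^l,\qquad
\frac{\hat Z^2}{h_0\hat N_+}\,G^l=O\bigl(\zeta^{-(l+1)\nu-2}\bigr).
\end{equation}
In particular, $F_s$ vanishes at infinity.

\emph{Positivity.} We claim that $F_s=\hat M_s$ for a nonnegative measure $M_s$ on $J$. It suffices to show that all poles of $F_s$ are simple, lie in $J$, and have nonnegative residues. We may assume $XY>0$.

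The zeros of $\hat N$ are simple and lie strictly between consecutive atoms of $N$, and $\hat N'<0$ there. Also, $\hat N<0$ to the left of the support and $\hat N>0$ to the right. By \eqref{o2}, an atom of $Z$ is an atom of $N$ at which $h_0>0$. So $\Psi$ can have poles at three mutually exclusive kinds of points.

At a zero of $\hat N$, the pole is at most simple, with residue $-\hat Z^2/(h_0\hat N')\ge0$.

A zero of $h_0$ is an endpoint of $J$. If it is an atom of $N$, then $\Psi$ is regular there. Otherwise $h_0'\hat N<0$ at that point. The pole is then at most simple, with residue $-\hat Z^2/(h_0'\hat N)\ge0$.

At an atom $a$ of $Z$, the pole of $\Psi$ is simple, and the residue of $F_s$ is
$$
XM_-\{a\}+YM_+\{a\}-\frac{XY\,Z\{a\}^2}{h_0(a)N\{a\}} .
$$
This is nonnegative. Indeed, with all masses taken at $a$, \eqref{o2} and the Cauchy--Schwarz inequality give
\begin{align*}
\frac{XYZ^2}{h_0}&\le\bigl(\sqrt{YM_+}\sqrt{XN_+}+\sqrt{XM_-}\sqrt{YN_-}\bigr)^2\\
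&\le(YM_++XM_-)(XN_++YN_-).
\end{align*}
The first two terms of \eqref{F} have only simple poles in $J$ with nonnegative residues, so the claim is proved.

\emph{Moments.} The moment $M_s(a^j)$ is the coefficient of $\zeta^{-j-1}$ in $F_s$. By \eqref{expand}, the term with $XY^{l+1}$ contributes only if $(l+1)\nu<j$. For $j\le i\nu$ this forces $l+2\le i$, which proves (b). For $j\le\nu$ no such term contributes. Since $\deg w\le\nu$, \eqref{o4} gives $\mu_s(w)=X\beta+Y$, and (a) follows.

\emph{The value at zero.} We have $M_s(1/a)=-F_s(0)$. Using $h_0(0)=-1$ and \eqref{o3},
\begin{align*}
M_s(1/a)&=s-Xt_-^2n_--Yt_+^2n_++XY\,\frac{(t_+n_+-t_-n_-)^2}{Xn_++Yn_-}\\
&=s-\frac{n_+n_-(Xt_-+Yt_+)^2}{Xn_++Yn_-}
=s\,\frac{L(s)-s}{L(s)},
\end{align*}
where $L(s)=X/n_-+Y/n_+$ is affine and positive on $[t_-,t_+]$. The left side is positive, because $M_s\ne0$ by (a). If $L(0)\neq0$, then (c) holds with $L_2=L$. If $L(0)=0$, the last fraction is constant, and (c) holds with $L_2=1$.
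\end{proof}

\subsection{The hard systems}
The examples are direct sums of systems with one constraint each.

\begin{lemma}\label{lem:hard}
Assume $\deg w\le\nu$, and let $t_\pm$ be as in Lemma \ref{lem:opt}. There is $c>0$ such that, for every $k\ge1$, some system satisfying \eqref{ass}, with $m=k+2$, $C=0$, $f=0$, and $g\ne0$, has
$$
\min_{q\in Q_k}\|p-q\|_{R_S^{-1}}\ge c\,\theta(t_+/t_-)^k\,\|(u,p)\|_{\mathcal D}.
$$
\end{lemma}
\begin{proof}
Let $\theta=\theta(t_+/t_-)$. Let $s_0,\dots,s_{k+1}$ be the extremal points of the Chebyshev polynomial of degree $k+1$ on $[t_-,t_+]$, and let $\ell_0,\dots,\ell_{k+1}$ be their Lagrange basis. The numbers $\ell_i(0)$ alternate in sign, so
$$
\Gamma:=\sum_i|\ell_i(0)|=T_{k+1}\Bigl(\frac{t_++t_-}{t_+-t_-}\Bigr)\le\theta^{-k-1}.
$$
Let $A=\diag(A_0,\dots,A_{k+1})$, where $A_i$ is the diagonal matrix of the atoms of $\mu_{s_i}$. Row $i$ of $B$ has the entries $\sqrt{\mu_{s_i}\{a\}}$ in block $i$ and zeros elsewhere. Set $R_A=I$, $R_S=I$, and $g_i=|\ell_i(0)|^{1/2}$. For every function $\phi$ on $J$,
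\begin{equation}\label{diag}
B\phi(A)B^\intercal=\diag\bigl(\mu_{s_i}(\phi)\bigr).
\end{equation}
By Lemma \ref{lem:path}(a), $B$ has full rank and \eqref{ass} holds.

Put $\Lambda=\diag(s_i)$ and $\mathcal K_i=\{P(\Lambda)g:P\in\PP_{i-1}\}$. We claim that, for all $l\ge0$,
$$
Q_l\subset\mathcal K_l,\qquad V_l\subset\sum_{i=1}^l\operatorname{span}\bigl\{\phi(A)B^\intercal q:\phi\in\PP_{(l-i)\nu},\ q\in\mathcal K_i\bigr\}.
$$
For $l=0$ both spaces are zero. If the claim holds for $l$, then $W_l$ lies in the same sum with $\PP_{(l+1-i)\nu}$ in place of $\PP_{(l-i)\nu}$. By \eqref{diag} and Lemma \ref{lem:path}(b), $BW_l\subset\mathcal K_{l+1}$. The claim for $l+1$ now follows from \eqref{spaces}.

The exact solution has $p_i=-g_i/\mu_{s_i}(1/a)$, and any $q\in Q_k$ has $q_i=-P(s_i)g_i$ with $P\in\PP_{k-1}$. By Lemma \ref{lem:path}(c),
$$
|p_i-q_i|=\frac{g_i\,|\Phi(s_i)|}{s_iL_1(s_i)},\qquad\Phi(s)=L_2(s)-sL_1(s)P(s)\in\PP_{k+1}.
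$$
Lagrange interpolation at $0$ gives
$$
|L_2(0)|=|\Phi(0)|\le\sum_ig_i^2|\Phi(s_i)|\le\max_{[t_-,t_+]}\bigl(sL_1(s)\bigr)\,\|g\|\,\|p-q\| .
$$
Since $\|g\|^2=\Gamma$, we obtain $\|p-q\|\ge c'\theta^k\|g\|$ with $c'>0$ independent of $k$. Finally, $\mu_s(1/a)\ge\lambda:=\beta/\max_Jx$ by Lemma \ref{lem:path}(a). Therefore $\|p\|\le\|g\|/\lambda$ and $\alpha\|u\|^2\le(Au,u)=-(g,p)\le\|g\|^2/\lambda$, which completes the proof.
\end{proof}

Together with Section 2, this gives the main result.

\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and $0\le\gamma<1$. Let $w$ be a polynomial with $1\le\deg w\le\nu$ that is positive on $J$ and satisfies $aw(a)=1$ for some $a\in J$. Then the infimum $K_\nu$ is attained in the family \eqref{sub}. For the class \eqref{ass}, there are $c_1,c_2>0$, depending only on $\delta,\gamma,\nu,w$, such that
$$
c_1\theta_\nu^k\le\mathcal E_\nu(k)\le c_2\theta_\nu^k,\qquad k\ge1 .
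$$
The lower bound holds already for $C=0$. The upper bound is achieved by \eqref{method}.
\end{theorem}
\begin{proof}
Let $t_\pm$ come from Lemma \ref{lem:opt}, and let $t_\pm'$ belong to any admissible quadruple. By Lemma \ref{lem:hard} and Theorem \ref{thm:upper},
$$
c_1\theta(t_+/t_-)^k\le\mathcal E_\nu(k)\le c\,\theta(t_+'/t_-')^k\qquad\text{for all }k\ge1 .
$$
Letting $k\to\infty$ shows that $t_+/t_-\le t_+'/t_-'$. Hence $t_+/t_-=K_\nu$, and we may take the two quadruples to be equal.
\end{proof}

\begin{remark}
For $\nu=1$, \eqref{sub} fixes $\varphi(a)=(1+\alpha-a)/\alpha$, and only the constant $\psi>0$ is free. In general, $t_+$ is the maximum over $J$ of the larger root, and $t_-$ the minimum of the smaller root, of the respective equations
$$
t^2-(a\psi+\beta_\pm\varphi/w)\,t+\beta_\pm\psi/w=0 .
$$
\end{remark}

\begin{remark}
In \cite{CW} the inequality $A<R_A^{-1}$ is strict. In our examples, one may replace $A$ by $(1-\epsilon)A+\epsilon\alpha I$ and multiply $R_S$ by a scalar without changing the spaces \eqref{spaces}. This gives strict inequality at the price of an arbitrarily small increase of $\gamma$.
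\end{remark}

\section{The number of inner iterations}
In this section $R_S$ is a solver for the Schur complement formed from $j\ge2$ sweeps with $R_A$. With $e=1-a\in[0,\delta]$, this means
\begin{equation}\label{wj}
w=1+e+\dots+e^{j-1},\qquad x=1-e^j,\qquad K_\infty=\frac1{\beta(1-\delta^j)} .
\end{equation}
The setting \eqref{CWass} is the case $j=2$. Put
$$
\sigma=\frac1{\alpha K_\infty}=(1-\gamma)(1+\delta+\dots+\delta^{j-1}).
$$
We first decide when the factor $\theta_\infty=\theta(K_\infty)$ is reached.

\begin{theorem}\label{thm:count}
Let $w$ be given by \eqref{wj}, with $j\ge2$, $0<\delta<1$, and $0\le\gamma<1$. Then:
\begin{enumerate}
\item[(a)] $K_{j-1}>K_\infty$, so no method of depth less than $j$ attains $\theta_\infty$ on the class \eqref{ass};
\item[(b)] $K_j=K_\infty$ if and only if $\sigma\le1$;
\item[(c)] $K_\nu=K_\infty$ for all $\nu\ge2j-1$.
\end{enumerate}
\end{theorem}
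\begin{proof}
Let $\nu\ge j-1$. The infimum $K_\nu$ is attained by Theorem \ref{thm:main}. By \eqref{s0}, it equals $K_\infty$ exactly when there is an admissible quadruple with $t_-=\beta$ and $t_+=1/(1-\delta^j)$. For these values, admissibility means
\begin{equation}\label{ideal}
\beta\le y\le t_+,\qquad 0\le h\le e^j\Bigl(\frac y\beta-1\Bigr),\qquad
h\le\frac{\delta^j-e^j}{1-\delta^j}\Bigl(1-\frac y{t_+}\Bigr).
\end{equation}
It follows that $h$ is divisible by $e^j(\delta-e)$. Since $h$ is nonzero and has degree at most $\nu+1$, we must have $\nu\ge j$. This proves (a), as the spaces \eqref{spaces} increase with $\nu$.

Let $\nu=j$. The condition $h=-1$ at $a=0$ forces $h=e^j(\delta-e)/\alpha$. For $e>0$, \eqref{ideal} then gives
$$
\frac{\delta-e}\alpha\le\frac y\beta-1\le K_\infty-1 .
$$
Letting $e\to0$ yields $K_\infty\ge1/\alpha$, that is, $\sigma\le1$. Conversely, let $\sigma\le1$, and take this $h$ together with $y=\beta a/\alpha$. The first two conditions in \eqref{ideal} hold. So does the third, because $1-y/t_+=1-\sigma a\ge e$ and
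$$
\frac{\delta^j-e^j}{1-\delta^j}=\frac{\delta-e}\alpha\cdot\frac{\sum_{i=0}^{j-1}\delta^ie^{j-1-i}}{\sum_{i=0}^{j-1}\delta^i}\ge\frac{\delta-e}\alpha\,e^{j-1}.
$$
This proves (b).

For (c), take $h=(t_+x-1)(1-x)$ and $y=\beta t_+x$. These have degrees $2j$ and $j$ and the required values at $a=0$. The two upper bounds for $h$ in \eqref{ideal} become $h$ and $(t_+x-1)(1-\beta x)$, so \eqref{ideal} holds.
\end{proof}

\begin{remark}
Under \eqref{CWass} with $(1+\delta)(1-\gamma)\le1$, the optimal method of depth two is explicit. We have $1-a\varphi=(1-a)^2(1-a/\alpha)$. Thus $u^{k+1/2}$ in \eqref{method} results from two ordinary sweeps and one sweep overrelaxed by $1/(1-\delta)$, the first of which reuses $Au^k$. The remaining parameters are $\psi=(1-\gamma)/(1-\delta)$, $t_-=1-\gamma$, and $t_+=1/(1-\delta^2)$.
\end{remark}

It remains to estimate how much is lost when the depth is too small.

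\begin{theorem}\label{thm:size}
Under the assumptions of Theorem \ref{thm:count}, let $\nu\ge j-1$. Then
\begin{equation}\label{low}
\theta_\nu\ge\max\bigl\{\theta_\infty,\ \theta(1/\alpha)^{(\nu+1)/2}\bigr\}
\ge\max\Bigl\{\frac\gamma4,\ \frac{\delta^j}4,\ \Bigl(\frac\delta4\Bigr)^{(\nu+1)/2}\Bigr\}.
\end{equation}
Up to factors depending only on $j$ and $\nu$,
$$
\theta_\nu\asymp\gamma+\delta^{\min\{j,(\nu+1)/2\}} .
$$
If $j=2$, then moreover $K_1\le(1+\sigma^2)K_\infty$.
\end{theorem}
\begin{proof}
Take an optimal quadruple and write $K=K_\nu$. Since $D_-\ge D_+$, the eigenvalues $\lambda_1,\lambda_2$ of $D_+^{-1/2}\mathcal ND_+^{-1/2}$ lie in $[t_-,t_+]$. The product of its diagonal entries, divided by its determinant, is $1+h$. Hence
$$
0\le h\le\frac{(\lambda_1+\lambda_2)^2}{4\lambda_1\lambda_2}-1\le H:=\frac{(K-1)^2}{4K}\qquad\text{on }J .
$$
So $1-2h/H\in\PP_{\nu+1}$ has modulus at most one on $J$. By the extremal growth property of Chebyshev polynomials, its value at $0$ satisfies
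$$
\frac{\theta_\nu^2+\theta_\nu^{-2}}2=1+\frac2H\le T_{\nu+1}\Bigl(\frac{1+\alpha}{1-\alpha}\Bigr)
=\frac{\theta(1/\alpha)^{\nu+1}+\theta(1/\alpha)^{-\nu-1}}2 .
$$
Together with $K_\nu\ge K_\infty$ and $\theta(K)\ge(1-1/K)/4$, this proves \eqref{low}.

For the upper estimate, put $\epsilon=\gamma+\delta^{\min\{j,(\nu+1)/2\}}$, and take $y=1-e^\nu$ and $h=e^\nu(\delta-e)/\alpha$. As $\epsilon\to0$, uniformly on $J$,
$$
D_\pm^{-1/2}\mathcal ND_\pm^{-1/2}=
\begin{pmatrix}y&\sqrt{\beta_\pm hy/x}\\ \sqrt{\beta_\pm hy/x}&\beta_\pm(1+h)/x\end{pmatrix}=I+O(\epsilon).
$$
Thus $\theta_\nu=O(\epsilon)$ for small $\epsilon$. For the remaining $\epsilon$ we use $\theta_\nu<1$.

Finally, let $j=2$ and $\nu=1$. Put $K=(1+\sigma^2)K_\infty=K_\infty+1/(\alpha^2K_\infty)$, so that $K\ge2/\alpha$. Choose
$$
t_+=\frac1{1-\delta^2},\qquad t_-=\frac{t_+}K,\qquad y=\frac{t_+a}2,\qquad h=\frac{e(\delta-e)}\alpha .
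$$
Then \eqref{s0} holds. Condition \eqref{sp} follows from
$$
(t_+x-1)(1-y/t_+)-h=\frac{(\delta-e)^2(1-e)}{2(1-\delta^2)}\ge0 .
$$
Condition \eqref{sm} is the product of the two inequalities
$$
1-\frac{t_-x}\beta=\frac{K-K_\infty+K_\infty e^2}K\ge\frac{2e}{\alpha K},\qquad
\frac y{t_-}-1=\frac{Ka}2-1\ge\frac{K(\delta-e)}2 .
$$
Hence $K_1\le K$.
\end{proof}

Theorems \ref{thm:count} and \ref{thm:size} with $j=2$ give \eqref{three} and \eqref{orders}.

\begin{remark}
For $\delta<(\sqrt5-1)/2$, the factor obtained for the BWY method in \cite{CW} is $\rho_1=\max\{\mu,\frac{\sqrt5+1}2\delta\}$, where $\mu$ is the positive root of $(\mu+\delta)(\mu-\gamma)=\delta^2(1-\gamma)$. Substituting $\frac{\sqrt5+1}2\max\{\delta,\gamma\}$ for $\mu$ makes the left side at least $\delta^2$. So $\rho_1\le\frac{\sqrt5+1}2\max\{\delta,\gamma\}$, and \eqref{low} gives
$$
\theta_1\ge\frac{\rho_1}{2(\sqrt5+1)}>\frac{\rho_1}{6.5}.
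$$
The estimate of Chen and Wu therefore has the best possible order in $\delta$ and $\gamma$ among all methods of depth one. At depth two, the dependence on $\delta$ can be improved to $\delta^{3/2}$ and no further.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BWY} R.~E. Bank, B.~D. Welfert, and H.~Yserentant. A class of iterative methods for solving saddle point problems. \emph{Numer. Math.}, 56:645--666, 1990.
\bibitem{BGL} M.~Benzi, G.~H. Golub, and J.~Liesen. Numerical solution of saddle point problems. \emph{Acta Numer.}, 14:1--137, 2005.
\bibitem{BP} J.~H. Bramble and J.~E. Pasciak. A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems. \emph{Math. Comp.}, 50:1--17, 1988.
\bibitem{CWei} L.~Chen and J.~Wei. Accelerated transformed primal dual methods for smooth convex optimization problems with affine equality constraints. arXiv:2611.17026, 2026.
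\bibitem{CW} L.~Chen and Y.~Wu. Convergence analysis for a class of iterative methods for solving saddle point systems. arXiv:1710.03409, 2017.
\bibitem{GV} G.~H. Golub and R.~S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. \emph{Numer. Math.}, 3:147--168, 1961.
\bibitem{Gr} A.~Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33:181--193, 1979.
\bibitem{GLR} C.~Greif, J.~Liesen, and J.~Ramme. On Bramble--Pasciak-type preconditioners and their properties. arXiv:2611.34379, 2026.
\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, pages 187--204. Interscience, 1948.
\bibitem{Kr} P.~Krzy\.zanowski. On block preconditioners for saddle point problems with singular or indefinite $(1,1)$ block. \emph{Numer. Linear Algebra Appl.}, 18:123--140, 2011.
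\bibitem{LG} M.~Li and P.~Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.
\bibitem{N14} Y.~Notay. A new analysis of block preconditioners for saddle point problems. \emph{SIAM J. Matrix Anal. Appl.}, 35:143--173, 2014.
\bibitem{N19} Y.~Notay. Convergence of some iterative methods for symmetric saddle point linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 40:122--146, 2019.
\bibitem{SCKR} A.~Salim, L.~Condat, D.~Kovalev, and P.~Richt\'arik. An optimal algorithm for strongly convex minimization under affine constraints. In \emph{Proc. AISTATS}, 2022. arXiv:2102.11079.
\bibitem{SpW} R.~Speicher and R.~Woroudi. Boolean convolution. In \emph{Free Probability Theory}, Fields Inst. Commun. 12, pages 267--279. AMS, 1997.
\bibitem{SW} M.~Stoll and A.~Wathen. Combination preconditioning and the Bramble--Pasciak$^+$ preconditioner. \emph{SIAM J. Matrix Anal. Appl.}, 30:582--608, 2008.
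\bibitem{TS} Z.~Tong and A.~Sameh. On an iterative method for saddle point problems. \emph{Numer. Math.}, 79:643--646, 1998.
\bibitem{Z} W.~Zulehner. Analysis of iterative methods for saddle point problems: a unified approach. \emph{Math. Comp.}, 71:479--505, 2002.
\end{thebibliography}

\end{document}
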